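\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{cite}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}

\title{A Short Proof and a Correction of the Regret Bound for RBO-Coop-UCB}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We revisit the regret bound of Cheng and Maghsudi for RBO-Coop-UCB, a policy for $K$ networked agents facing $M$ Bernoulli arms over $T$ rounds and $N$ stationary segments. The theorem is false as printed: on a network of five agents the restart vote can deadlock, and the regret is linear. We add one clause to the policy, which changes nothing on complete graphs, paths and cycles, and give a short proof of the group regret bound $\mathcal{O}(KNM\log T+K\sqrt{MT\log T})$ under the original separation assumption. Under explicit conditions on the parameters, we also recover the finite-time bound, except for a factor of two on its forced exploration term. The proof treats the Bayesian detector as a hypergeometric test and needs no analysis of the vote. Its only tools are the inequalities of Hoeffding, Doob and Serfling.
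\end{abstract}

\section{Introduction}
In a multi-agent multi-armed bandit (MAMAB) problem, several learners choose among the same arms and share their observations along the edges of a graph. When the mean rewards jump at unknown times, the learners must also decide when to discard their data.

For this setting, Cheng and Maghsudi \cite{cm} proposed RBO-Coop-UCB. Each agent runs an upper confidence bound (UCB) rule, monitors every arm with the restarted Bayesian online change point detector (RBOCPD), and restarts after a vote in its neighborhood. Their Theorem~1 asserts that the regret of agent $k$ satisfies
\begin{equation}
R_T^k\le\sum_{n=1}^N\tilde C_n+\Delta^*T(p+2MN\sigma+M\delta).
\label{eq:claim}
\end{equation}
Here $\tilde C_n$ is the logarithmic cost of UCB in segment $n$, $\Delta^*$ is the largest gap, $p$ is the rate of forced exploration, and $\sigma<\delta$ are error probabilities. Tuning $p$ and $\delta$ gives the group bound quoted in the abstract. All references to \cite{cm} concern its arXiv version.

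\subsection{Related Work}
The proof in \cite{cm} imports the false alarm and delay theorems of \cite{alami}, computes an error rate for the vote, and then unrolls a recursion of conditional regrets. Separating timely detections from failures is the standard approach for a single agent \cite{cao,besson}, and we use it too. References \cite{huang,gero} give modular versions, which take the guarantees of the detector as an input. Reference \cite{peng} treats changing rewards in heterogeneous networks with a different policy. We know of no other proof for RBO-Coop-UCB.

Several of our ingredients come from earlier work. In \cite{mukherjee}, the authors use the fact that when all arms change together, the change can be detected on whichever arm is being played. Reference \cite{ross} monitors a Bernoulli stream with Fisher's exact test, which conditions on the number of successes. We apply the same conditioning to RBOCPD. Our count of UCB pulls adapts the usual one \cite{auer,ls}. One of our counterexamples adapts the hidden-change constructions of \cite{garivier,wei}.

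\subsection{Our Contribution}
\begin{itemize}
\item We show that \eqref{eq:claim} cannot be proved as printed. The restart rule needs a repair, the UCB bonus needs a lower bound, and the separation assumption must be imposed on every arm.
\item We prove a corrected theorem and the group regret bound. One identity replaces both theorems of \cite{alami}, and a deterministic induction replaces the recursion. We never condition on a restart time or on earlier detections.
\item The corrected theorem falls short of \eqref{eq:claim} in three ways that we have not shown to be necessary. It has $2p$ in place of $p$, unless the segments are $2M$ times longer than required. It assumes $3KMN\delta\le1$. Finally, the detector weight $\eta$ is constant, and the explicit false alarm term requires $\eta\le\delta/(KT)^3$.
\end{itemize}
\textbf{Section~\ref{sec:prob}} fixes the model and \textbf{Section~\ref{sec:alg}} the policy. \textbf{Section~\ref{sec:ana}} states the guarantees, \textbf{Section~\ref{sec:ex}} gives the counterexamples, and \textbf{Section~\ref{sec:con}} lists open questions. The proofs are in the Appendix.

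\section{Problem Formulation}
\label{sec:prob}
The $K$ agents are the vertices of an undirected graph. Agent $k$ has degree $g_k\ge1$, and $\mathcal N_k$ consists of $k$ and its neighbors. In round $t$, each agent $k$ pulls one of $M\ge2$ arms, denoted $I_t^k$. It then observes the arms and rewards of all agents in $\mathcal N_k$.

\begin{assumption}[Piecewise-stationary rewards]
\label{as:env}
There are rounds $0=\nu_0<\nu_1<\dots<\nu_N=T$ such that, throughout the $n$-th segment $(\nu_{n-1},\nu_n]$, arm $m$ yields Bernoulli rewards of mean $\mu_n^m$. All draws are independent.
\end{assumption}

Let $B_n=\nu_n-\nu_{n-1}$ and $\mu_n^*=\max_m\mu_n^m$. Let $\Delta_n^{\min}>0$ and $\Delta_n^*$ be the gaps from the best mean to the second best and to the worst, and put $\Delta^*=\max_n\Delta_n^*$. The individual and group regrets are
\[
R_T^k=\sum_{n=1}^N\sum_{t=\nu_{n-1}+1}^{\nu_n}\mathbb E\big[\mu_n^*-\mu_n^{I_t^k}\big],
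\qquad R_T=\sum_{k=1}^KR_T^k.
\]

\section{The RBO-Coop-UCB Algorithm}
\label{sec:alg}
\textbf{Notations.} Intervals are sets of integers. A binary word $\bx$ has sum $S_{\bx}$ and average $\bar x$, and $\bx\by$ denotes concatenation.

\subsection{Restarted Bayesian Online Change Point Detector}
After seeing $S$ ones in $i$ trials, the Laplace predictor gives probability $(S+1)/(i+2)$ to another one. The product of its predictions along a word $\bx$ of length $a$ is
\begin{equation}
Q(\bx)=\frac{S_{\bx}!\,(a-S_{\bx})!}{(a+1)!}=\frac1{(a+1)\binom a{S_{\bx}}}.
\label{eq:Q}
\end{equation}
We use a constant weight $\eta\in(0,1)$, as the experiments of \cite{cm} do. After reading $\bx\by$, RBOCPD weighs its initial forecaster against the one launched after $\bx$ in the ratio $Q(\bx\by):\eta Q(\bx)Q(\by)$. We therefore say that a pair $(\bx,\by)$ of nonempty words \emph{fires} if
\begin{equation}
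\eta\,Q(\bx)Q(\by)>Q(\bx\by).
\label{eq:fire}
\end{equation}
The detector \cite[Algorithm~1]{cm} \emph{alarms} on a buffer if some prefix of the buffer splits into a pair that fires.

\subsection{RBO-Coop-UCB Decision-Making Policy}
The policy has an exploration rate $p$, a constant $\xi>0$ and a memory window $d\ge0$. Put $L=\lfloor M/p\rfloor$ and
\[
c_k=\xi(1+\alpha^k),\qquad \alpha^k=1-g_k^{\rm avg}/g_k,
\]
where $g_k^{\rm avg}\le2g_k$ is the average degree of the neighbors of $k$. Thus $0\le c_k\le2\xi$.

\begin{algorithm}[ht]
\caption{RBO-Coop-UCB at agent $k$, with the added clause}
\label{alg}
\begin{algorithmic}[1]
\STATE Set $\tau\leftarrow0$ and create an empty buffer for each arm.
\FOR{$t=1,\dots,T$}
\IF{$(t-\tau)\bmod L\in\{1,\dots,M\}$}
\STATE Pull arm $(t-\tau)\bmod L$. \hfill(forced exploration)
\ELSE
\STATE Pull an arm maximizing $\hat\mu+\sqrt{c_k\log(t-\tau)/s}$, where $\hat\mu$ and $s$ are the mean and length of its buffer.
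\ENDIF
\STATE Append the rewards observed in $\mathcal N_k$ to their buffers, in the order of the agents. Run the detector on each buffer.
\IF{at least $\lceil g_k/2\rceil$ agents of $\mathcal N_k$ alarmed on a common arm during $[t-d,t]$, \emph{or $k$ itself alarms in round $t$}}
\STATE Set $\tau\leftarrow t$ and empty all buffers. \hfill(restart)
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\textbf{Algorithm~\ref{alg}} is the policy of \cite{cm} with the italicized clause added. The clause is redundant on a complete graph, where all agents hold the same buffers. It is also redundant when all degrees are at most two, since one vote is then a quorum. On these graphs our results apply to the original policy.

We use only two properties of the restart rule:
\begin{itemize}
\item[(R1)] An agent restarts whenever it alarms.
\item[(R2)] No agent restarts in round $t$ unless some agent alarmed during $[t-d,t]$.
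\end{itemize}

\section{Performance Analysis}
\label{sec:ana}
Fix $\delta\in(0,1)$. The following assumption makes the segments long enough for detection.

\begin{assumption}[Separation]
\label{as:sep}
For every $n<N$ and every arm $m$, there is an integer $D=D_n^m\ge1$ such that
\begin{gather}
|\mu_{n+1}^m-\mu_n^m|\sqrt{2D}\ge\sqrt{\log\tfrac{B_n}{\delta}}+\sqrt{\log\tfrac{2D+1}{\eta}},
\label{eq:D}\\
\min(B_n,B_{n+1})\ge\frac{2M(D+1)}p,\qquad B_{n+1}\ge\frac{4d}p.
\label{eq:space}
\end{gather}
\end{assumption}

\begin{remark}
Assumption~2 of \cite{cm} is also stated for every arm. Read with each arm's own change gap, it implies \eqref{eq:D} and the first part of \eqref{eq:space}, with $D$ equal to the delay $\mathcal D$ used there (Appendix~\ref{app:compare}). The second part then holds for the window $d=\mathcal D$ suggested in \cite{cm}. Our proofs are unchanged if $d$ varies from segment to segment.
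\end{remark}

We will show that all restarts fall, with high probability, in the deterministic windows
\[
\cR_1=\{0\},\quad \cR_{n+1}=(\nu_n,\nu_n+w_n+d],\quad w_n=\sum_mD_n^m,
\]
where round $0$ counts as a restart. By \eqref{eq:space}, if $N\ge2$ then
\begin{equation}
|\cR_n|\le\tfrac34\,pB_n\qquad(1\le n\le N).
\label{eq:size}
\end{equation}
Let $\cC_n^k$ be the event that the last restart of agent $k$ up to round $\nu_n$ lies in $\cR_n$. Define
\[
\ell_n=\Big\lceil\frac{8\max(1,\xi)\log T}{(\Delta_n^{\min})^2}\Big\rceil,\qquad
\tilde C_n=\Delta_n^*M\Big(\ell_n+1+\frac{\pi^2}3\Big).
\]
For $\xi\le1$ this is the constant in Theorem~1 of \cite{cm}, and for $\xi>1$ it is the constant in the proof given there. In Lemmas~\ref{lem:ucb} and~\ref{lem:delay}, both assumptions hold and $p\le1/2$.

\begin{lemma}[Suboptimal pulls within a segment]
\label{lem:ucb}
Let $Z_n^k$ count the suboptimal pulls of agent $k$ in $(\max\cR_n,\nu_n]$. If $c_k>0$, then
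\[
\mathbb E[Z_n^k\mathbf 1\{\cC_n^k\}]\le(M-1)(B_n/L+\ell_n+2)+U_n,
\]
where
\[
U_n=\frac8{c_k(\Delta_n^{\min})^2}\sum_{u=3}^T\frac{\min(u,|\cR_n|)}{u^{2c_k}}.
\]
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:ucb}.\end{IEEEproof}

\begin{lemma}[False alarm probability]
\label{lem:false}
Call an alarm \emph{false} if its buffer was collected within one segment. The probability $\varphi$ that a false alarm ever occurs in the network is at most $M(KT)^3\eta$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:false}.\end{IEEEproof}

\begin{lemma}[Timely restarts]
\label{lem:delay}
The event $\cC=\bigcap_{n,k}\cC_n^k$ fails with probability at most $\varphi+KM\delta\sum_{n<N}|\cR_n|/B_n$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:delay}.\end{IEEEproof}

\begin{theorem}
\label{thm}
Run \textbf{Algorithm~\ref{alg}} under Assumptions~\ref{as:env} and~\ref{as:sep}, with $3KMN\delta\le1$. Every agent $k$ with $c_k\ge1$ satisfies
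\begin{equation}
R_T^k\le\sum_{n=1}^N\tilde C_n+\Delta^*T(2p+\varphi),
\label{eq:main}
\end{equation}
and $\varphi\le M\delta$ whenever $\eta\le\delta/(KT)^3$. If $p\le1/2$ and \eqref{eq:space} holds with both right-hand sides multiplied by $2M$, then $2p$ can be replaced by $p$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:thm}.\end{IEEEproof}

\begin{corollary}
\label{cor}
Take $\delta=1/T$, $p=\sqrt{M\log T/T}$ and $\eta\le\delta/(KT)^3$. If both assumptions hold, $T\ge3KMN$ and $\min_kc_k>1/2$, then
\[
R_T=\mathcal O\big(KNM\log T+K\sqrt{MT\log T}\big).
\]
The implied constant depends only on $\xi$, $\min_kc_k$ and $\min_n\Delta_n^{\min}$.
\end{corollary}
\begin{IEEEproof}See Appendix~\ref{app:cor}.\end{IEEEproof}

\begin{remark}
The policy in \cite{cm} is defined for $\xi\le1$, whereas the proof there chooses $c_k>2$. Theorem~\ref{thm} covers the whole of the latter range. The rate $\sigma$ in \eqref{eq:claim} is computed in \cite{cm} as though neighbors alarmed independently, although they share samples. We do not need it: for $\eta\le\delta/(KT)^3$, the bound \eqref{eq:main} with $p$ in place of $2p$ implies \eqref{eq:claim} for every $\sigma\ge0$.
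\end{remark}

\section{Counterexamples}
\label{sec:ex}
The following instances explain the added clause, the words ``every arm'' in Assumption~\ref{as:sep}, and the presence of a lower bound on $c_k$.

\begin{proposition}
\label{prop}
Let $M=2$, $\sigma<\delta=1/T$ and $\eta=T^{-7}$. In (a) and (b), let $p=\sqrt{2\log T/T}$. The following hold for arbitrarily large $T$.
\begin{itemize}
\item[(a)] Remove the added clause, and fix any $\xi>0$. On the complete bipartite graph $K_{2,3}$ there is an instance, satisfying Assumption~2 of \cite{cm} for every arm, with $R_T=\Omega(T)$ for every window $d$.
\item[(b)] Impose that assumption only on the arms that change, and fix $K$. For every policy there is an instance with gaps $1/2$ and $N=\Theta(T^{1/3})$ on which $R_T=\Omega(T^{2/3})$.
\item[(c)] For two adjacent agents with $\xi=1/(16\log T)$ and $p=T^{-2/3}$, there is a stationary instance with $R_T=\Omega(T^{2/3})$.
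\end{itemize}
In all three cases, the right-hand side of \eqref{eq:claim} is $\mathcal O(\sqrt{T\log T})$.
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{app:prop}.\end{IEEEproof}

\section{Conclusion}
\label{sec:con}
Once each agent acts on its own alarms, the group regret bound for RBO-Coop-UCB follows from a hypergeometric identity, the pigeonhole principle and a count of UCB pulls. We leave open whether the factor two in \eqref{eq:main} can be removed without longer segments, and whether the same finite-time constants hold for $1/2<c_k<1$.

\appendix
\subsection{Concentration and Performance Guarantees of RBOCPD}
For an agent $j$, an arm $m$ and a round $0\le r<T$, list the rewards of arm $m$ that $j$ observes from round $r+1$ to the end of the segment containing $r+1$. Extend the list indefinitely by fresh draws from the same law. Call the result the \emph{stream} $(j,m,r)$.

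Reveal the rewards in the order of rounds and then agents. Whether the next reward joins a given stream is known before it is drawn. Hence each stream is i.i.d., and two streams from different segments are independent.

\begin{fact}[Maximal Hoeffding bounds]
\label{fact:h}
Let $\bar Y_s$ and $\bar Y'_s$ be the running averages of two independent i.i.d.\ sequences in $[0,1]$, with means $\mu$ and $\mu'$. For $b\ge1$ and $\epsilon\ge0$,
\begin{align*}
P(\exists s\ge b:\bar Y_s-\mu\ge\epsilon)&\le e^{-2b\epsilon^2},\\
P(\exists s\ge b:\bar Y_s-\bar Y'_b-(\mu-\mu')\ge\epsilon)&\le e^{-b\epsilon^2}.
\end{align*}
The same bounds hold for the lower tails.
\end{fact}
Indeed, both processes are reverse martingales in $s$. Doob's inequality and Hoeffding's lemma \cite{hoeffding} bound the probabilities by $e^{-\lambda\epsilon+\lambda^2/(8b)}$ and $e^{-\lambda\epsilon+\lambda^2/(4b)}$. Take $\lambda=4b\epsilon$ and $\lambda=2b\epsilon$, respectively.

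\begin{fact}[Serfling \cite{serfling}]
\label{fact:s}
Sample $b$ of $a+b$ numbers in $[0,1]$ without replacement. The sample mean exceeds the population mean by at least $\epsilon\ge0$ with probability at most $\exp(-2b(a+b)\epsilon^2/(a+1))$. The same bound holds for the lower tail.
\end{fact}

Let $\bx$ and $\by$ have lengths $a$ and $b$. Substituting \eqref{eq:Q} into \eqref{eq:fire} shows that the pair fires exactly when
\begin{equation}
H:=\frac{\binom a{S_{\bx}}\binom b{S_{\by}}}{\binom{a+b}{S_{\bx}+S_{\by}}}<\eta\,\frac{a+b+1}{(a+1)(b+1)}.
\label{eq:H}
\end{equation}
Here $H$ is the probability that a uniform shuffle of $\bx\by$ puts exactly $S_{\by}$ ones in the last $b$ places. The threshold on the right lies strictly between $\eta/(b+1)$ and $\eta$.

\begin{lemma}[Detector]
\label{lem:det}
(a) For fixed $a$ and $b$, if $\bx\by$ is i.i.d.\ Bernoulli, then the pair fires with probability at most $2\eta$.

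(b) If $a\ge b+2$ and $b(\bar x-\bar y)^2\ge\log\frac{b+1}\eta$, then the pair fires.
\end{lemma}
\begin{IEEEproof}
(a) Given the total number of ones, $S_{\by}$ takes at most $\min(a,b)+1$ values, and $H$ is the conditional probability of the observed value. By \eqref{eq:H}, the values that fire have total probability at most $\eta(a+b+1)/(\max(a,b)+1)\le2\eta$.

(b) The average of $\by$ differs from that of $\bx\by$ by $a|\bar x-\bar y|/(a+b)$. Since $(a+1)(a+b)\le(a+1)(2a-2)\le2a^2$, Fact~\ref{fact:s} gives
\[
H\le\exp\Big(-\frac{2a^2b(\bar x-\bar y)^2}{(a+1)(a+b)}\Big)\le e^{-b(\bar x-\bar y)^2}\le\frac\eta{b+1}.
\]
So \eqref{eq:H} holds.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:ucb}}
\label{app:ucb}
Write $\Delta=\Delta_n^{\min}$, $\ell=\ell_n$ and $c=c_k$. On $\cC_n^k$, let $r\in\cR_n$ be the last restart. In the rounds counted by $Z_n^k$, the buffers are prefixes of the streams $(k,m,r)$. For each of the $M-1$ suboptimal arms $m$, we first count three kinds of pulls.
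\begin{itemize}
\item There are at most $B_n/L+1$ forced pulls.
\item At most $\ell$ pulls occur while its buffer has length below $\ell$.
\item Pulls with buffer length at least $\ell$ and buffer mean at least $\mu_n^m+3\Delta/8$ contribute at most $1$ in expectation. Indeed, by Fact~\ref{fact:h} and a union bound over $r$, such a pull exists with probability at most $Te^{-9\ell\Delta^2/32}\le1/T$.
\end{itemize}
At any other suboptimal pull, the bonus is at most $\sqrt{2\xi\log T/\ell}\le\Delta/2$. The maximal index is then at most $\mu_n^m+7\Delta/8\le\mu_n^*-\Delta/8$, and so is the index of the best arm.

If this happens in round $t$, then $u=t-r>M$, so $u\ge3$ and no buffer is empty. For some $s\ge1$, the stream of the best arm therefore satisfies
\[
\bar Y_s\le\mu_n^*-\Delta/8-\sqrt{c\log u/s}.
\]
Fix $r$ and $t$, apply Hoeffding's bound for each $s$, and expand the square. As $\log u\ge1$, the probability is at most
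\[
\sum_{s\ge1}u^{-2c}e^{-\Delta\sqrt{cs}/2}\le\frac{8u^{-2c}}{c\Delta^2},
\]
where we used $\int_0^\infty e^{-\beta\sqrt s}\,ds=2/\beta^2$. At most $\min(u,|\cR_n|)$ pairs with $r\in\cR_n$ and $t>\max\cR_n$ have $t-r=u$. Summing over $u$ gives $U_n$.\hfill\IEEEQED

\subsection{Proof of Lemma~\ref{lem:false}}
\label{app:false}
A false alarm requires a firing pair at the start of one of the $KMT$ streams, with lengths satisfying $a+b\le KT$. There are at most $(KT)^2/2$ choices of $(a,b)$. Apply Lemma~\ref{lem:det}(a) and a union bound.\hfill\IEEEQED

\subsection{Proof of Lemma~\ref{lem:delay}}
\label{app:delay}
Fix $n<N$, an agent $j$, an arm $m$ and $r\in\cR_n$, and put $b=2D_n^m$. Let $\bar Y_s$ and $\bar Y'_s$ be the running averages of the streams $(j,m,r)$ and $(j,m,\nu_n)$. Apply Fact~\ref{fact:h} with $\epsilon^2=\log(B_n/\delta)/b$, using the tail that shrinks the change. By \eqref{eq:D}, except with probability $\delta/B_n$,
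\begin{equation}
b(\bar Y_a-\bar Y'_b)^2\ge\log\frac{b+1}\eta\quad\text{for all }a\ge b.
\label{eq:sep}
\end{equation}
Hence, outside an event of the stated probability, no false alarm occurs and \eqref{eq:sep} holds for all $n,j,m,r$. From these two facts we derive all the events $\cC_n^k$ by induction on $n$.

The first segment contains no alarm, and so no restart by (R2). Now suppose that $\cC_n^k$ holds for all $k$. We claim that every agent restarts in $(\nu_n,\nu_n+w_n]$.

Suppose that agent $j$ does not, and let $r\in\cR_n$ be its last restart. In these $w_n$ rounds it observes at least $2w_n=\sum_m2D_n^m$ rewards. Some arm $m$ therefore supplies at least $b=2D_n^m$ of them.

By \eqref{eq:size} and \eqref{eq:space}, the interval $(\max\cR_n,\nu_n]$ has at least $B_n/2\ge L(D_n^m+1)$ rounds, and by induction nobody restarts in it. In that interval, $j$ and each of its neighbors make at least $D_n^m+1$ forced pulls of arm $m$. So the buffer of $j$ holds $a\ge b+2$ rewards from before the change. By \eqref{eq:sep} and Lemma~\ref{lem:det}(b), $j$ alarms by round $\nu_n+w_n$. By (R1) it restarts, a contradiction.

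From round $\nu_n+w_n+1$ to round $\nu_{n+1}$, every buffer thus contains only rewards from segment $n+1$. Any alarm in this period would be false, so there is none. By (R2), nobody restarts in $(\nu_n+w_n+d,\nu_{n+1}]$. This gives $\cC_{n+1}^k$ for all $k$.\hfill\IEEEQED

\subsection{Proof of Theorem~\ref{thm}}
\label{app:thm}
The bound on $\varphi$ is Lemma~\ref{lem:false}. Since $R_T^k\le\Delta^*T$, we may assume $p\le1/2$. Charge $\Delta^*T$ when $\cC$ fails. When it holds, charge $\Delta^*$ for each round of $\cR_2,\dots,\cR_N$, and $\Delta_n^*$ for each pull counted by $Z_n^k$. Lemmas~\ref{lem:ucb} and~\ref{lem:delay} give
\begin{align}
R_T^k\le{}&\sum_{n=1}^N\Delta_n^*\big[(M-1)(\ell_n+2)+U_n\big]\notag\\
&+\Delta^*T\Big(\frac{M-1}L+\varphi+V\Big),
\label{eq:master}
\end{align}
where, by \eqref{eq:size},
\begin{align*}
V&=\frac1T\sum_{n\ge2}|\cR_n|+KM\delta\sum_{n<N}\frac{|\cR_n|}{B_n}\\
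&\le\tfrac34p(1+KMN\delta)\le p.
\end{align*}
Since $L\ge(M-p)/p$ and $p\le1/2$, we have $(M-1)/L\le p-p/(2M)$. Since $c_k\ge1$, we also have $U_n\le8(\Delta_n^{\min})^{-2}\sum_{u=3}^T1/u\le\ell_n$. The first sum in \eqref{eq:master} is thus at most $\sum_n\tilde C_n$, which proves \eqref{eq:main}.

Under the stronger form of \eqref{eq:space}, the bound \eqref{eq:size} improves by a factor $2M$. Then $V\le p/(2M)$, and so $(M-1)/L+V\le p$.\hfill\IEEEQED

\subsection{Proof of Corollary~\ref{cor}}
\label{app:cor}
If $p>1/2$, then $R_T\le KT\le2KpT$. Otherwise use \eqref{eq:master}, which does not require $c_k\ge1$. For $c_k>1/2$ the series $\sum_uu^{-2c_k}$ converges, so $\sum_nU_n=\mathcal O(\sum_n|\cR_n|)=\mathcal O(1+pT)$. Moreover, $\ell_n=\mathcal O(\log T)$, $T\varphi\le M$ and $pT=\sqrt{MT\log T}$. Sum over the agents.\hfill\IEEEQED

\subsection{Comparison of the Separation Assumptions}
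\label{app:compare}
Fix a change point and an arm. Let $\Lambda$ be the arm's change gap and $D$ the delay $\mathcal D$ of \cite[Assumption~2]{cm}. That assumption requires both adjacent segments to have length at least $2\lceil M(D+1)/p\rceil$, which gives the first part of \eqref{eq:space}. The delay is defined by the inequality
\[
D>\frac{AF}{2A(\Lambda-C)^2-F},
\]
which we read, as a delay bound must be read, with $\Lambda>C$ and a positive denominator. Here $A\ge B_n/2\ge D+1$, and
\begin{align*}
F&=\log\frac{e^{9/8}(A+1)(D+1)}{\eta\sqrt{A+D}}\ge\log\frac{2D+1}\eta,\\
2DC^2&\ge\log\frac{2(A+D)\sqrt D\log^2(A+D)}{\delta\log2}\ge\log\frac{B_n}\delta.
\end{align*}
The defining inequality implies $2D(\Lambda-C)^2>F$. Hence $\Lambda\sqrt{2D}>C\sqrt{2D}+\sqrt F$, and \eqref{eq:D} follows.

\subsection{Proof of Proposition~\ref{prop}}
\label{app:prop}
In (a) and (b), every change has size one and every segment has length $\Omega(T^{2/3})$. The delay is then $\mathcal D=\mathcal O(\log T)$, so the required separation $\mathcal O(\sqrt{T\log T})$ holds for large $T$. Substituting the parameters into \eqref{eq:claim} gives the last sentence of the proposition.

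(a) Call the two vertices of degree three \emph{hubs}. They are not adjacent, and each needs two votes. Each of the other three agents is adjacent to both hubs and needs one vote. The condition $g_k^{\rm avg}\le2g_k$ holds. Let the means be $(1,0)$ up to a round $\nu=T/2+\mathcal O(L)$ with $\nu\equiv2\pmod L$, and $(0,1)$ afterward. All rewards are deterministic.

By \eqref{eq:H}, a constant buffer never alarms. Neither does a buffer with at most six zeros, for which $H\ge(4T)^{-6}>\eta$. So nobody restarts up to round $\nu$. Between rounds $T/4$ and $\nu+2$, arm~2 has at least $\lfloor T/(4L)\rfloor$ samples and index $o(1)$, while arm~1 has index at least $1-o(1)$. Each agent therefore collects $a=\Theta(T)$ ones from arm~1, and everybody pulls arm~1 in the UCB rounds $\nu+1$ and $\nu+2$.

After round $\nu+1$, each buffer of arm~1 has at most four zeros. After round $\nu+2$, the hubs have eight and the other agents have six. At a hub, the pair $(1^a,0^8)$ has $H=\binom{a+8}8^{-1}=\mathcal O(T^{-8})<\eta/9$. Thus exactly the hubs alarm. The other three agents restart, while each hub has only its own vote.

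The hubs keep their buffers, so they alarm in every later round. The other agents then restart in every round and never hold more than three rewards. They never alarm, so the hubs never reach a quorum. With $t-\tau=1$ in every later round, these three agents are forced to pull arm~1. Each of them loses $T-\nu$ after the change.

(b) Let $T=3h^3$, and divide time into $h$ blocks of length $3h^2$. Arm~1 always has mean $1/2$. Divide the middle third of each block into $h$ windows of length $h$, and choose one uniformly, independently across blocks. Within the block, arm~2 pays $0$ before the chosen window and $1$ from its start onward. Then $N=2h$, and each segment has length at least $h^2$.

Fix a block. Condition on the earlier choices of windows, all rewards of arm~1, and the randomness of the policy. Consider the reference run in which arm~2 pays $0$ throughout this block. The actual run agrees with it until some agent pulls arm~2 after the switch.

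If nobody pulls arm~2 in window $i$ of the reference run, then the group loses at least $h/2$ in that window whenever it is the chosen one. This has probability $1/h$. Otherwise, the group loses at least $1/2$ in that window whenever a later one is chosen. This has probability $(h-i)/h$. In both cases the expected loss is at least $(h-i)/(2h)$.

Summing over windows and blocks gives $h(h-1)/4$. Some choice of windows therefore has regret $\Omega(T^{2/3})$.

(c) Let the means be $(3/4,1/2)$. Here $c_k=\xi$. With probability $1/16$, both rewards of round~1 are zero, and the index of arm~1 is then at most $\sqrt{1/32}<1/4$ until it is pulled again. Independently, by Fact~\ref{fact:h}, all averages of two or more initial rewards of arm~2 exceed $1/4$ with probability at least $1-e^{-1/4}$. A false alarm has probability $o(1)$ by Lemma~\ref{lem:false}.

So, with probability bounded away from zero, both agents pull arm~2 in all the rounds $2,\dots,L$, where $L=\lfloor2T^{2/3}\rfloor$.\hfill\IEEEQED

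\end{document}
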